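\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pl}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\quant}{quant}

\title{Streaming Kernel PCA with a Fraction of a Second Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming kernel PCA finds, in one pass, a subspace of dimension $O(1/\eps)$ that preserves an $n\times n$ kernel matrix up to spectral error $\eps n$. Computing the coordinates of the data in that subspace takes a second pass. We determine how much rereading is necessary. If the coordinates are kept up to date in a table, and each point is revisited $r$ times on average, then the optimal number of coordinates is $\Theta(1/\eps+1/(\eps^2(r+1)))$. For a table, rereading one percent of the data is thus no better than rereading none. This changes when the memory may mix different points. On sufficiently long streams the optimal number of bits per point is $\Theta(\min\{1/\eps^2,\,(1+1/\sqrt r)/\eps\})$. One percent of a second pass then lowers the memory from $\Theta(n/\eps^2)$ to $\Theta(n/\eps)$ bits, which is optimal even offline. The algorithm combines random features with coded caching. The upper bounds hold for every shift-invariant kernel, and the lower bounds hold for the Gaussian kernel.
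\end{abstract}

\section{Introduction}

Kernel principal component analysis (KPCA)~\cite{ssm} replaces data points $a_1,\dots,a_n\in\R^d$ by short vectors, called \emph{loadings}, whose inner products approximate a kernel $K$. Clustering, visualization and learning are then carried out on the loadings. Let $G$ be the gram matrix, and let the loadings be the rows of $Y$. When $K(x,x)=1$, an eigendecomposition of $G$ achieves $\|G-YY^T\|_2\le\eps n$ with $1/\eps$ coordinates per point.

There are two natural ways to reach this error in a stream. Random features~\cite{rr} embed each point as it arrives, using order $1/\eps^2$ coordinates. The SKPCA algorithm of Ghashami, Perry and Phillips~\cite{gpp} feeds the matrix $Z$ of random features to Frequent Directions~\cite{lib}, and finds a basis $W$ of $O(1/\eps)$ vectors for which $Y=ZW$ is accurate. However, $W$ is known only after the rows of $Z$ have been discarded. Its authors note that forming $ZW$ would take another pass, and they use this matrix only in their analysis. We ask how much of that pass is needed, and how often the data must be reread if the loadings are to stay accurate throughout the stream.

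The stream is fixed in advance and its length $n$ is known. After each arrival the algorithm must hold loadings for all points so far, with spectral error at most $\eps n$. It may \emph{revisit}, that is, read again, earlier points of its choice, at most $rn$ times in total. The number $r$ may be less than one. We measure \textsc{Size} per point in two ways.
\begin{itemize}
\item A \emph{table} stores $\ell$ real coordinates for each point. An old row can be changed only when its point is revisited.
\item A \emph{general algorithm} has $bn$ bits of memory, organized in any way, from which the loadings can be decoded without the data. Data-independent randomness is not charged.
\end{itemize}
We find the optimal trade-off between \textsc{Size} and \textsc{Revisits} in both models, up to constant factors. The two trade-offs turn out to be different.

\paragraph{Background and Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_j$ for the standard basis. Kernels are real and positive semidefinite. Shift-invariant kernels are continuous with $K(x,x)=1$. The first $t$ rows of $Z$ form $Z^{(t)}$, and $G^{(t)}$ is the gram matrix of the first $t$ points. The eigenvalues of $G$ are $\sigma_1^2\ge\sigma_2^2\ge\cdots$, and $\bar\sigma_j=(\sigma_1\cdots\sigma_j)^{1/j}$. If $\tilde Z=Z-E$, then expanding the product gives
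\begin{equation}\label{eq:basic}
\|ZZ^T-\tilde Z\tilde Z^T\|\le 2\|ZE^T\|+\|E\|^2 .
\end{equation}

\subsection{Related Work}

\paragraph{Streaming Kernel PCA.}
Work since~\cite{gpp} has sharpened Nystr\"om sampling~\cite{mm}, analyzed random features for KPCA on i.i.d.\ data~\cite{umma}, lowered the precision of the features~\cite{zmdr}, and computed them in near-linear time~\cite{msw}. In these methods the map is either fixed beforehand or learned from the data. A learned map must still be applied to the points that preceded it.

\paragraph{Online and Consistent PCA.}
Online PCA~\cite{bgkl,kl,blvz} embeds each point irrevocably and bounds the error of reconstructing the data. Closest to our table algorithm is that of Karnin and Liberty~\cite{kl}, which adds a basis vector whenever the residual covariance has a large eigenvalue. It controls $\|E\|^2$ in \eqref{eq:basic}. The term $\|ZE^T\|$ can be much larger, and it is the source of our trade-offs. Algorithm~\ref{alg:promote} and Lemma~\ref{lem:promote} are variants of their method and analysis, with a determinant count like the one for greedy reduced bases~\cite{dpw}. Woodruff and Zhou~\cite{wz} bound the total movement of a low-rank subspace, whereas we count accesses to old points. Incremental SVD methods such as~\cite{moses} update all old loadings by a common linear map. Our lower bound for tables allows this at no cost.

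\paragraph{Space Lower Bounds.}
Clarkson and Woodruff~\cite{cw} show that one-pass rank-$k$ approximation with relative Frobenius error needs $\Omega(nk/\eps)$ bits. We share their idea of letting late input amplify a part of the early input. Alon and Klartag~\cite{ak} determine the number of bits needed for entrywise approximation of inner products. Neither work considers partial rereading. To handle it we count sign patterns as in~\cite{afr}, and we answer several queries from one memory state as in~\cite{gm,man}.

\paragraph{Coded Caching.}
Maddah-Ali and Niesen~\cite{man} showed that if every user caches a $1/b$ fraction of every file, then a broadcast of the length of $O(b)$ files can serve any number of users. In our application the users are the possible futures of the stream, a cache is the set of points reread in one future, and the broadcast is the memory. Our parities are shifted sums, as in zigzag codes~\cite{twb}. The nearly orthogonal shifts come from the Ruzsa--Szemer\'edi graphs of Fischer et al.~\cite{flnrrs}. Such graphs were linked to coded caching in~\cite{std}.

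\begin{table}[t]
\caption{Cost per point of keeping loadings with spectral error $\eps n$. The first three rows follow from the cited methods. The last row is for sufficiently large $n$.}
\label{tbl}
\begin{center}\small
\begin{tabular}{r|c|c}
\hline
 & \textsc{Size} & \textsc{Revisits}\\
\hline
Random features \cite{rr,zmdr} & $O(1/\eps^2)$ coordinates or bits & $0$\\
SKPCA \cite{gpp} & $O(1/\eps)$ coordinates & $1$ per request for loadings\\
Online PCA \cite{kl}, with recomputation & $O(1/\eps)$ coordinates & $O(1/\eps)$\\
\hline
Tables (Theorems \ref{thm:table}, \ref{thm:tablelb}) & $\Theta\big(1/\eps+1/(\eps^2(r+1))\big)$ coordinates & $r$\\
General (Theorems \ref{thm:coded}, \ref{thm:codedlb}) & $\Theta\big(\min\{1/\eps^2,(1+1/\sqrt r)/\eps\}\big)$ bits & $r$\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Our Results vs.\ Earlier Methods}

Table~\ref{tbl} lists the bounds. For tables, earlier methods give the two ends of the trade-off. We give the curve between them and prove that all of it is optimal. The result also has a form that depends on the spectrum. For polynomially decaying eigenvalues and $r\le\ell$, the best error is of order
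\[
\sigma_{\ell+1}\,\sigma_{r+1},
\]
compared with $\sigma_{\ell+1}^2$ offline.

For general algorithms, take $r=0.01$. A table then needs $\Omega(1/\eps^2)$ coordinates, even if only the final loadings matter. A scheme that gives each point its own binary label likewise needs $\Omega(1/\eps^2)$ bits per label, however the labels are decoded. Our coded algorithm uses $O(1/\eps)$ bits per point and is accurate at all times. A table of width $O(1/\eps)$ needs $\Omega(1/\eps)$ full passes to do the same.

The coded algorithm settles the asymptotic memory requirement, but it is not practical. It needs $n\ge\exp(C\eps^{-6}\log^2(2/\eps))$, and its time per point is exponential in a power of $1/\eps$. The table algorithm runs in polynomial time. The lower bounds in Table~\ref{tbl} hold already for $n$ and $d$ polynomial in $1/\eps$.

\section{Algorithms and Analysis}\label{sec:alg}

Both algorithms first record each point coarsely. With \textsc{Size} $\ell\ge1/\eps$ this gives $\|E\|^2=O(n/\ell)$, which is small enough. The cross term $\|ZE^T\|$ can exceed $\eps n$ only through directions in which the data has energy at least of order $\eps^2\ell n$. There are $O(1/(\eps^2\ell))$ such directions, and the old points are repaired whenever one appears. A repair costs a table a full pass. It costs the coded algorithm an $O(1/b)$ fraction of a pass.

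\paragraph{One-bit feature maps.}
Let $K$ be shift-invariant. For $j\in[m]$ draw, independently, a frequency $\eta_j$ from the spectral measure of $K$, a phase $\gamma_j$ uniform in $[0,2\pi)$, and $\xi_j,\xi_j'$ uniform in $[0,1)$. Set
\[
z_{ij}=\begin{cases}
+m^{-1/2}&\text{if } (\xi_j+i\xi_j')\bmod 1\ \le\ \tfrac12\big(1+\cos(\langle\eta_j,a_i\rangle+\gamma_j)\big),\\
-m^{-1/2}&\text{otherwise.}
\end{cases}
\]
These are random Fourier features with randomized rounding~\cite{rr,zmdr}. Each $z_i$ is a unit vector, and a revisit reproduces it exactly. For fixed $j$, the numbers $(\xi_j+i\xi_j')\bmod 1$ are uniform and pairwise independent over $i$.

\subsection{The Table Algorithm}

Algorithm~\ref{alg:promote} inserts $z_t$ gradually, during the time interval $[t-1,t]$. It promotes a direction as soon as the residual energy in that direction reaches $\rho$. Its optional last step is the shrinking step of Frequent Directions.

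\begin{algorithm}[ht]
\caption{\textsc{Promote}$(\rho)$}\label{alg:promote}
\begin{algorithmic}
\STATE $M\leftarrow0$, \ $Q\leftarrow I$, \ $\tau\leftarrow0$
\FOR{$t\in[n]$}
 \WHILE{$\tau<t$}
  \STATE $x\leftarrow Qz_t$; \ let $\theta\in[0,t-\tau]$ be largest with $\|M+\theta xx^T\|\le\rho$
  \STATE $M\leftarrow M+\theta xx^T$, \ $\tau\leftarrow\tau+\theta$
  \WHILE{$\|M\|=\rho$}
   \STATE let $u$ be a unit top eigenvector of $M$, and record $(u,\tau)$
   \STATE $M\leftarrow M-\rho uu^T$, \ $Q\leftarrow Q-uu^T$
  \ENDWHILE
 \ENDWHILE
 \STATE (optional) lower every eigenvalue of $M$ by the $(\ell+1)$st largest, stopping at $0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $(u_j,\tau_j)$ be the recorded pairs. The $u_j$ are orthonormal. Define
\[
p_i=\sum_j\omega_{ij}\langle z_i,u_j\rangle u_j,\qquad \omega_{ij}=\min\{1,\max\{0,i-\tau_j\}\}.
\]
The vector $p_i$ is known at time $i$ and never changes.

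\textsc{TableKPCA} runs a \emph{fine} copy of \textsc{Promote} with threshold $\rho$ and a \emph{coarse} copy with threshold $\mu\ge\rho$. Let $p_i$ come from the fine copy, and let $\Pi$ project onto the directions promoted so far by the coarse copy. Keep an orthonormal basis $W$ for the directions of both copies, extended by Gram--Schmidt. Row $i$ of the table is $W^T\tilde z_i$, padded with zeros, where
\[
\tilde z_i=\Pi z_i+(I-\Pi)p_i .
\]
Since $\tilde z_i$ lies in the span of $W$, a new column of $W$ does not by itself alter row $i$. Old points are revisited only when $\Pi$ changes.

\medskip\noindent\textsc{\underline{Space and Time}:}
With shrinking, $M$ has rank at most $\ell+1$, and our thresholds promote $O(\ell)$ directions. Apart from the table, the algorithm stores $O(dm+m\ell)$ numbers, as SKPCA does. An arrival or a promotion costs $O(dm+m\ell^2)$ operations, and a revisit costs $O(dm+m\ell)$.

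\subsection{The Coded Algorithm}

Suppose one of two binary functions $f,f'$ will later have to be evaluated on two points $a,a'$. Store the single bit $f(a)\oplus f'(a')$. If $f$ is requested, rereading $a'$ gives $f(a')$ and $f'(a')$, and hence $f(a)$. If $f'$ is requested, reread $a$ instead. We use this idea with one function for every sequence of repairs that the future might call for.

Fix a perfect square $m\ge100$ and an integer $b$ with $\sqrt m\le b\le m$. Put $k=\lfloor4m/b\rfloor+1$.

\paragraph{Coarse labels.}
For point $i$ we keep the $b$ signs of $z_i$ at positions $j_{i1},\dots,j_{ib}$. These tuples are uniform in $[m]^b$, pairwise independent over $i$, and independent of the features. They are generated from $2b$ random numbers, in the same way as the rounding thresholds. Let
\[
\hat z_i=\frac mb\sum_{s=1}^b z_{i,j_{is}}\,\mathbf e_{j_{is}},\qquad E_0=Z-\hat Z .
\]

\paragraph{Batches.}
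Cut the stream into $F$ batches of $L=\lceil n/F\rceil$ consecutive points, the last ones possibly shorter or empty. We choose $F$ below and assume $n\ge F^2$, so that $FL\le2n$ and $L\ge\sqrt n$. For $j\in[m]$, \emph{checkpoint} $j$ is the end of batch $\lceil jF/m\rceil$.

For a vector $h$ indexed by one batch, with $\|h\|\le2\sqrt n$, define
\[
\kappa=1+\lfloor\|h\|/\sqrt L\rfloor,\qquad \quant(h)=(\kappa/4)\,\mathrm{round}(4h/\kappa),
\]
where each entry is rounded to a nearest integer. For larger $h$ let $\quant(h)=0$. The rounded integer vector has $1$-norm at most $5L$. Writing its entries in signed unary, and $\kappa$ in binary, gives a \emph{code} of $8L$ bits. Each entry is off by at most $\kappa/8$, so for $\|h\|\le2\sqrt n$,
\begin{equation}\label{eq:quant}
\|\quant(h)-h\|^2\le L\kappa^2/64\le(L+\|h\|^2)/32 .
\end{equation}

\paragraph{Plans.}
Let $\mathcal G=\{v\in m^{-2}\Z^m:\|v\|\le m\}$. A \emph{step} is a triple $(j,v,c)\in[m]\times\mathcal G\times\mathcal G$. It replaces the error matrix $E$ by $E-gc^T$. Here $g$ is the batchwise quantization of $Ev$ up to checkpoint $j$, and is zero on later batches. A \emph{plan} is a sequence of at most $k$ steps. The set $\Pl$ of plans depends on neither $n$ nor $F$, and $\log|\Pl|=O(km\log m)$.

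Let $E_\pi$ be the result of applying plan $\pi$ to $E_0$. Let $f_\pi(y)$ be the code produced on batch $y$ by the last step of $\pi$, or the zero string if there is none. Steps act on each batch separately. So the points of batch $y$ alone determine $f_\pi(y)$, and their own rows of $E_\pi$, for every plan $\pi$.

\paragraph{Parities.}
Let $\nu=\lceil4b^2\ln(2|\Pl|)\rceil$. Fix vectors $w_\pi\in\{\pm1\}^\nu$ with
\begin{equation}\label{eq:orth}
|\langle w_\pi,w_{\pi'}\rangle|\le\nu/b\qquad\text{for }\pi\ne\pi' .
\end{equation}
They exist by a union bound, since a random pair fails with probability at most $2e^{-\nu/(2b^2)}$. Index the batches by the group $\Gamma=(\Z/b\nu\Z)^\nu$. Then $F=(b\nu)^\nu$, and
\begin{equation}\label{eq:F}
F\ge\max\{16^m,|\Pl|^4\},\qquad \log F=O(m^3\log^2m).
\end{equation}
For $x\in\Gamma$ and $s\in\{0,\dots,b-1\}$ we maintain
\[
T(x,s)=\bigoplus_{\pi\in\Pl}f_\pi(x+sw_\pi),
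\]
where a batch that is not yet complete contributes zero.

At checkpoint $j$, restrict all matrices to the rows seen so far. Call a step $(j,v,c)$ that takes $E$ to $E'$ \emph{useful} if
\begin{equation}\label{eq:useful}
\Delta:=E^TE-E'^TE'+\frac n{m^3}I\succeq0\qquad\text{and}\qquad\tr(\Delta Z^TZ)\ge\frac{3n^2}{4m}.
\end{equation}
Algorithm~\ref{alg:coded} can test this from the matrices it stores. It can also compute $\|ZE^T\|^2$, which is the largest eigenvalue of $Z^TZE^TE$.

\begin{algorithm}[ht]
\caption{\textsc{CodedKPCA}}\label{alg:coded}
\begin{algorithmic}
\STATE $\pi\leftarrow$ the empty plan
\FOR{each batch $y$, in stream order}
 \STATE buffer its features and store its coarse labels
 \STATE update $T$, $Z^TZ$, and $E_{\pi'}^TE_{\pi'}$ for every $\pi'\in\Pl$; discard the buffer
 \IF{$y$ ends at a checkpoint}
  \WHILE{$\|ZE_\pi^T\|>n/\sqrt m$, $\pi$ has fewer than $k$ steps, and a useful step exists}
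   \STATE append a useful step to $\pi$
   \STATE recover and store $f_\pi$ on all batches so far \hfill\# Lemma \ref{lem:recover}
  \ENDWHILE
 \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The labels and the recovered codes determine $\tilde Z=\hat Z+\sum gc^T=Z-E_\pi$, where the sum is over the steps taken. Rows after the latest checkpoint are set to zero. The loadings are the coordinates of the rows of $\sqrt2\tilde Z$ along its top $\sqrt m$ right singular vectors.

\medskip\noindent\textsc{\underline{Space}:}
The labels take $bn$ bits, and the parities take $8bFL\le16bn$. The recovered codes take at most $16kn=O(bn)$ bits, because $b\ge\sqrt m$. The buffer takes $mL=O(n)$ bits, and error rows are recomputed from signs and codes when needed. Entries of every $E_{\pi'}$ are multiples of $1/(4bm^2)$ of magnitude $\mathrm{poly}(n)$. So the $m\times m$ matrices take $O(|\Pl|m^2\log n)$ bits, which is $O(n)$ by \eqref{eq:F}. The total is $O(bn)$.

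\section{Error Analysis}

We first compare $G$ with the features, and then analyze each algorithm through \eqref{eq:basic}. The first step is a standard second moment calculation.

\begin{lemma}\label{lem:rff}
If $n\ge\sqrt m$, then with probability at least $0.9$ we have $\|G^{(t)}-2Z^{(t)}Z^{(t)T}\|\le8n/\sqrt m$ for all $t$.
\end{lemma}
\begin{proof}
For $i\ne i'$, pairwise independence of the rounding shows that $2mz_{ij}z_{i'j}$ has the same mean as $2\cos(\langle\eta_j,a_i\rangle+\gamma_j)\cos(\langle\eta_j,a_{i'}\rangle+\gamma_j)$. That mean is $K(a_i,a_{i'})$. Hence $2\langle z_i,z_{i'}\rangle$ is unbiased, with variance at most $4/m$. By Markov's inequality, the off-diagonal part of $G-2ZZ^T$ has Frobenius norm at most $7n/\sqrt m$ with probability $0.9$. The diagonal part is $-I$. Passing to a principal submatrix does not increase the spectral norm.
\end{proof}

\subsection{Error Bound for the Table Algorithm}

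\begin{lemma}\label{lem:promote}
Run \textsc{Promote}$(\rho)$ on the rows of any matrix $Z$. Let $R$ have rows $z_i-p_i$, and let $Q(t)$ be the value of $Q$ at time $t$.
\begin{enumerate}
\item[(a)] Without shrinking, $\|Z^{(t)}Q(t)\|^2\le\|R^{(t)}\|^2\le\rho$. If $j$ directions are promoted, then $\rho^{j/2}$ is at most the product of the $j$ largest singular values of $Z$.
\item[(b)] With shrinking, $\|Z^{(t)}Q(t)\|^2\le\|R^{(t)}\|^2\le\rho+\|Z\|_F^2/(\ell+1)$, and at most $\|Z\|_F^2/\rho$ directions are promoted.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z(\tau)=z_{\lceil\tau\rceil}$, so that $z_i-p_i=\int_{i-1}^iQ(\tau)z(\tau)\,d\tau$. Let $H$ be the sum of the matrices removed by shrinking. By Jensen's inequality, at time $t$,
\[
R^{(t)T}R^{(t)}\preceq\int_0^tQ(\tau)z(\tau)z(\tau)^TQ(\tau)\,d\tau=M+\rho\sum_ju_ju_j^T+H .
\]
The matrix $M$ has norm at most $\rho$ and annihilates every $u_j$. So the right side has norm at most $\rho+\|H\|$. Its trace is at most $\|Z\|_F^2$, which bounds the number of promotions. A shrink by $\delta$ removes a positive semidefinite matrix of norm $\delta$ and trace at least $(\ell+1)\delta$. Hence $\|H\|\le\|Z\|_F^2/(\ell+1)$. Also $Z^{(t)}Q(t)=R^{(t)}Q(t)$, since $Q(t)p_i=0$ for $i\le t$.

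It remains to prove the product bound. Define $\mathcal Zx=\langle z(\cdot),x\rangle\in L^2[0,n]$. This operator has the same singular values as $Z$. Without shrinking, $M=Q\big(\int_0^\tau zz^T\big)Q$ at all times. Just before $u_i$ is promoted, it is an eigenvector of $M$, and every $u_{i'}$ with $i'\ge i$ lies in the range of $Q$. Therefore
\[
\int_0^{\tau_i}(\mathcal Zu_i)(\mathcal Zu_{i'})=\rho\cdot\mathbf 1[i=i']\qquad\text{for } i\le i' .
\]
It follows that the functions $x_i=\rho^{-1/2}\mathbf 1_{[0,\tau_i]}\mathcal Zu_i$ are orthonormal, and that the $j\times j$ matrix $(\langle x_i,\mathcal Zu_{i'}\rangle)$ is triangular with determinant $\rho^{j/2}$. This matrix is a compression of $\mathcal Z$, so its singular values are at most those of $Z$.
\end{proof}

Applying the lemma to both copies gives the upper bound for tables.

\begin{theorem}\label{thm:table}
Let $0\le r\le\ell<n$ be integers with $\ell\ge1$. In both settings below, \textsc{TableKPCA} uses at most $2\ell$ coordinates and revisits each point at most $r$ times.
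\begin{enumerate}
\item[(a)] Run it without shrinking on the exact feature vectors of any kernel, with $\rho>\bar\sigma_{\ell+1}^2$, $\mu>\bar\sigma_{r+1}^2$ and $\mu\ge\rho$. Its error is at most $3\sqrt{\rho\mu}$ at all times.
\item[(b)] For a shift-invariant kernel, run it with shrinking on $m=(\ell+1)(r+1)$ one-bit features. Take $\rho=2n/(\ell+1)$ and $\mu=2n/(r+1)$, and scale the table by $\sqrt2$. With probability at least $0.9$, its error at all times is at most
\[
\frac{26\,n}{\sqrt{(\ell+1)(r+1)}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:promote}, the fine copy promotes at most $\ell$ directions and the coarse copy at most $r$. This gives the width and the number of revisits. Restrict all matrices to the rows seen so far, and take $R$ from the fine copy. Then $E=Z-\tilde Z=R(I-\Pi)$, so
\[
\|E\|\le\|R\|,\qquad\|ZE^T\|\le\|Z(I-\Pi)\|\,\|R\| .
\]
In (a), inequality \eqref{eq:basic} gives error at most $2\sqrt{\mu\rho}+\rho$. In (b), we have $\|R\|^2\le3n/(\ell+1)$ and $\|Z(I-\Pi)\|^2\le3n/(r+1)$, so \eqref{eq:basic} gives $9n/\sqrt m$. Double this and add the error from Lemma~\ref{lem:rff}.
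\end{proof}

Part (a) makes no claim about working space, since it computes in the span of all feature vectors seen.

\subsection{Error Bound for the Coded Algorithm}

We show in turn that a repair needs few revisits, that the coarse labels have small error, and that a useful step exists whenever the cross term is large.

\begin{lemma}\label{lem:recover}
For any plan $\pi$, the codes $f_\pi(y)$ of all completed batches can be recovered from $T$ by revisiting at most $6n/b$ points, using $O(bn)$ bits of memory.
\end{lemma}
\begin{proof}
The map $\chi(x)=\langle x,w_\pi\rangle\bmod b\nu$ is a homomorphism from $\Gamma$ onto $\Z/b\nu\Z$. Reread the completed batches in
\[
S=\{x\in\Gamma:\chi(x)\in\{-\nu,\dots,2\nu-1\}\}.
\]
This set has $3F/b$ elements, so it holds at most $6n/b$ points. For each reread batch, compute its codes for all plans, and cancel its contributions from a copy of $T$.

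Now take a completed batch $y\notin S$. Choose $s\in\{0,\dots,b-1\}$ with $\chi(y)\in[s\nu,(s+1)\nu)$, and put $x=y-sw_\pi$. Then $\chi(x)\in[0,\nu)$. For $\pi'\ne\pi$, condition \eqref{eq:orth} gives $|s\langle w_{\pi'},w_\pi\rangle|<\nu$, and so $x+sw_{\pi'}\in S$. Every term of $T(x,s)$ has therefore been cancelled except $f_\pi(y)$.
\end{proof}

\begin{lemma}\label{lem:coarse}
With probability at least $0.9$, $\|E_0\|^2\le2n/b$.
\end{lemma}
\begin{proof}
Condition on $Z$. For uniform $j\in[m]$, the vector $mz_{ij}\mathbf e_j$ has mean $z_i$, second moment matrix $I$ and norm $\sqrt m$. Each row of $E_0$ therefore has second moment matrix at most $I/b$ and norm at most $2\sqrt m$. The rows are pairwise independent, so the expected squared Frobenius distance of $E_0^TE_0$ from its mean is at most $16m^2n$. This distance exceeds $n/b$ with probability at most $16m^2b^2/n$, which is below $0.1$ by \eqref{eq:F}.
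\end{proof}

\begin{lemma}\label{lem:useful}
If $\|E\|^2\le3n/b$ and $\|ZE^T\|>n/\sqrt m$ at a checkpoint, then a useful step exists.
\end{lemma}
\begin{proof}
Let $\theta=\|EZ^T\|$, and choose unit vectors $x,x'$ with $EZ^Tx=\theta x'$. Put $v^*=\sqrt n\,Z^Tx/\theta$. Then $Ev^*=\sqrt n\,x'$ and $\|v^*\|\le n/\theta\le\sqrt m$. Let $v\in\mathcal G$ be nearest to $v^*$. We have $\|v-v^*\|\le m^{-3/2}/2$, and so $\|Ev-\sqrt n\,x'\|\le0.1\sqrt n$.

Let $g$ be the batchwise quantization of $Ev$. Summing \eqref{eq:quant} over the batches gives $\|g-Ev\|^2\le(2n+1.21n)/32$. Hence $\|g-\sqrt n\,x'\|\le\sqrt n/2$, which implies
\[
\tfrac12\sqrt n\le\|g\|\le\tfrac32\sqrt n,\qquad\langle g,x'\rangle^2\ge\tfrac34\|g\|^2 .
\]
The vector $c^*=E^Tg/\|g\|^2$ has norm at most $2$. Let $c\in\mathcal G$ be nearest to it, and put $E'=E-gc^T$. Then
\[
E'^TE'=E^TE-\|g\|^2c^*c^{*T}+\|g\|^2(c-c^*)(c-c^*)^T .
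\]
The last term has norm at most $n/m^3$. So $\Delta\succeq\|g\|^2c^*c^{*T}\succeq0$, and
\[
\tr(\Delta Z^TZ)\ge\frac{\|ZE^Tg\|^2}{\|g\|^2}\ge\frac{(x^TZE^Tg)^2}{\|g\|^2}=\frac{\theta^2\langle x',g\rangle^2}{\|g\|^2}\ge\frac{3n^2}{4m}.\qedhere
\]
\end{proof}

An energy argument in the style of Frieze and Kannan~\cite{fk} now bounds the number of steps and gives our main upper bound.

\begin{theorem}\label{thm:coded}
There is a constant $C$ such that the following holds. Let $K$ be shift-invariant, $0<\eps<1$, $r\ge0$ and $n\ge\exp(C\eps^{-6}\log^2(2/\eps))$. Some algorithm makes at most $rn$ revisits and uses
\[
O\Big(n\cdot\min\Big\{\frac1{\eps^2},\ \frac{1+1/\sqrt r}{\eps}\Big\}\Big)
\]
bits. At each time $t$ its memory determines a matrix $Y$ with $O(1/\eps)$ columns. With probability at least $0.8$, $\|G^{(t)}-YY^T\|\le\eps n$ holds at all times.
\end{theorem}
\begin{proof}
Let $m=\lceil53/\eps\rceil^2$ and $b=\max\{\sqrt m,\lceil\sqrt{30m/r}\,\rceil\}$. If $r=0$ or $b>m$, store all of $Z$ and take $\tilde Z=Z$. Otherwise run Algorithm~\ref{alg:coded}. The condition $n\ge F^2$ follows from \eqref{eq:F}, and the memory was bounded in Section~\ref{sec:alg}. By Lemma~\ref{lem:recover}, there are at most $6kn/b\le30mn/b^2\le rn$ revisits.

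Assume the events of Lemmas~\ref{lem:rff} and~\ref{lem:coarse}. Suppose $k'\le k$ steps have been taken, with matrices $\Delta_1,\dots,\Delta_{k'}$ as in \eqref{eq:useful}. A step does not affect rows that arrive after it. So, on the rows seen so far,
\[
E^TE+\sum_{i=1}^{k'}\Delta_i=E_0^TE_0+\frac{k'n}{m^3}I\preceq\frac{3n}bI .
\]
In particular $\|E\|^2\le3n/b$ throughout. Each $\Delta_i$ is positive semidefinite, and $Z^TZ$ only grows with time. Taking the trace against the current $Z^TZ$, whose own trace is at most $n$, gives
\[
k'\cdot\frac{3n^2}{4m}\le\frac{3n^2}b .
\]
Thus $k'\le4m/b<k$. By Lemma~\ref{lem:useful}, the loop can then stop only with $\|ZE^T\|\le n/\sqrt m$. At each checkpoint, \eqref{eq:basic} yields $\|ZZ^T-\tilde Z\tilde Z^T\|\le5n/\sqrt m$.

At most $(F/m+1)L\le4n/m$ rows arrive between checkpoints. Setting them to zero changes $ZZ^T$ by at most $2\sqrt n\sqrt{4n/m}=4n/\sqrt m$. With Lemma~\ref{lem:rff} we get $\|G^{(t)}-2\tilde Z\tilde Z^T\|\le26n/\sqrt m$ for all $t$. This also holds when $\tilde Z=Z$.

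Finally, the $(\sqrt m+1)$st eigenvalue of $G^{(t)}$ is at most $n/\sqrt m$. By Weyl's inequality, truncating $2\tilde Z\tilde Z^T$ to rank $\sqrt m$ adds at most $27n/\sqrt m$. The total is at most $53n/\sqrt m\le\eps n$.
\end{proof}

\section{Lower Bounds}

All our lower bounds come from one family of streams. Let $K(x,y)=\exp(-\|x-y\|^2/2)$. Given $q\le n/2$, put $B=\lfloor n/(2q)\rfloor\ge n/(4q)$ and $N=n-qB\ge n/2$. The stream begins with the rows of $X/\sqrt d$, for a sign matrix $X\in\{\pm1\}^{N\times d}$. Then come $q$ \emph{bursts}, each made of $B$ copies of a standard basis vector. For $i\le N$,
\begin{equation}\label{eq:ab}
K(a_i,\mathbf e_j)=\alpha+\beta X_{ij},
\end{equation}
where $\alpha=e^{-1}\cosh(d^{-1/2})$ and $\beta=e^{-1}\sinh(d^{-1/2})$. Note that $\beta^2\ge1/(8d)$.

Given an estimate $\tilde G$ made after a burst at $\mathbf e_j$, we \emph{decode} column $j$ of $X$ as follows. Average the $B$ columns of $\tilde G$ that belong to the burst, subtract $\alpha$ from the first $N$ entries, and take signs, with $\sign(0)=1$.

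\begin{lemma}\label{lem:decode}
If \eqref{eq:ab} holds and $\|G^{(t)}-\tilde G\|\le\delta$, then decoding makes at most $\delta^2/(B\beta^2)$ mistakes. For the Gaussian kernel and $\delta\le n/(80\sqrt{qd})$, this is at most $N/100$.
\end{lemma}
\begin{proof}
The averaging vector has norm $B^{-1/2}$, so the averaged column has squared error at most $\delta^2/B$. Each mistake contributes at least $\beta^2$. In the Gaussian case, $\delta^2/(B\beta^2)\le32qd\,\delta^2/n\le n/200$.
\end{proof}

\subsection{Tables}

We give tables extra power. The algorithm has unlimited side memory, and only changes to individual old rows count as revisits. It may also multiply the whole table on the right by any $\ell\times\ell$ matrix, at no cost.

The proof also covers \emph{labeling schemes}. Here each point has an $\ell$-bit label, which changes only on a revisit. Its loadings, of any dimension, are a function of its label. This function is common to all points, and may change freely with the data.

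A \emph{predictor} for a table $Y\in\R^{N\times\ell}$ is a vector $\sign(Yw-\alpha\mathbf 1)$ with $w\in\R^\ell$. A predictor for a labeling is any sign vector whose $i$th entry depends only on the $i$th label. A column of $X$ is \emph{easy} if it differs from some predictor in at most $N/4$ places.

We use Warren's theorem~\cite{warren} in the form given in~\cite{gj}: $P$ real polynomials of degree at most $2$ in $V\le P$ variables take at most $(16eP/V)^V$ sign patterns in $\{-,0,+\}^P$. We also use the standard fact that a random $N\times d$ sign matrix with $N\ge d$ has norm at most $C_0\sqrt N$ with probability at least $0.9$, for an absolute constant $C_0$~\cite[Theorem 4.4.5]{ver}.

\begin{lemma}\label{lem:hard}
There is an integer $C_1\ge66$ such that, for $d=C_1\ell$, $N\ge d$ and any $\alpha$, some sign matrix $X$ with $\|X\|\le C_0\sqrt N$ has fewer than $d/20$ easy columns for every table of width $\ell$. The same holds for $\ell$-bit labelings if $N\ge C_12^\ell$.
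\end{lemma}
\begin{proof}
Let $C_1$ be a large multiple of $20$, and put $d'=d/20$. We count the $N\times d'$ sign matrices whose columns are predictors for one common table. Their entries are the signs of $Nd'$ quadratic polynomials in at most $2\ell N$ variables. So there are at most $(8ed'/\ell)^{2\ell N}$ of them. For labelings there are at most $2^{\ell N+2^\ell d'}$. For large $C_1$, both counts are at most $e^{Nd'/32}$, and so is the number of sets of $d'$ columns.

Take $X$ at random. By Hoeffding's inequality, a fixed set of $d'$ columns differs from a fixed sign matrix in at most $Nd'/4$ places with probability at most $e^{-Nd'/8}$. A union bound leaves failure probability at most $e^{-Nd'/16}+0.1<1$.
\end{proof}

\begin{theorem}\label{thm:tablelb}
There is a constant $c>0$ such that the following holds for $n\ge2C_1\ell$ and $d=C_1\ell$. Suppose a randomized table of width $\ell$ makes at most $rn$ revisits in expectation, and at each fixed time has error at most $\delta$ with probability at least $2/3$.
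\begin{enumerate}
\item[(a)] If this holds on all streams in $\R^d$ for the Gaussian kernel, then
\[
\delta\ge c\,n\cdot\max\Big\{\frac1{\sqrt{\ell(r+1)}},\ \frac1\ell\Big\}.
\]
The first term is also a lower bound for $\ell$-bit labeling schemes, when $r\le\ell$ and $n\ge2C_12^\ell$.
\item[(b)] Let $r\le\ell$ and $s_1\ge s_2\ge\dots\ge0$. If this holds for the linear kernel on all streams with $\sigma_j\le s_j$ for every $j$, then $\delta\ge c\,s_{C_1\ell}\,s_{\lfloor32r\rfloor+1}$.
\end{enumerate}
If $r<1/32$, these bounds hold even when accuracy is required only at time $n$.
\end{theorem}
\begin{proof}
(a) Let $r\le\ell$ and $q=\lfloor32r\rfloor+1\le d/2$. Take $X$ from Lemma~\ref{lem:hard}, and place the bursts at a uniformly random sequence of $q$ distinct coordinates. Suppose that $\delta\le n/(80\sqrt{qd})$.

Consider one burst, and let $Y$ be the first $N$ rows of the table just before it. Given the past, the coordinate $j$ of the burst is uniform among at least $d/2$ choices. So column $j$ is easy for $Y$ with probability at most $1/10$. With probability more than $1/2$, it is not easy and the algorithm is accurate at the end of the burst.

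In that event the decoded column has at most $N/100$ mistakes, by Lemma~\ref{lem:decode}. The rows that were not revisited during the burst have undergone one common linear map. On those rows the decoded column therefore agrees with a predictor for $Y$. That predictor has more than $N/4$ mistakes. Hence at least $N/4-N/100\ge N/8$ rows were revisited.

Summing over the bursts, the expected number of revisits is at least $qN/16\ge qn/32>rn$, a contradiction. So $\delta>n/(80\sqrt{qd})$, which is the first term. The argument for labelings is the same. If $r<1/32$ there is only one burst, and it ends at time $n$.

For the second term, divide the stream as evenly as possible among $\mathbf e_1,\dots,\mathbf e_{\ell+1}$. These points have gram matrix $(1-e^{-1})I+e^{-1}\mathbf 1\mathbf 1^T$. Thus $\sigma_{\ell+1}^2\ge(1-e^{-1})\lfloor n/(\ell+1)\rfloor$, and no matrix of rank $\ell$ has smaller error. This also settles the case $r>\ell$, where the second term is the larger one.

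(b) We may assume $s_d>0$. With the same $q$, begin with the rows of $s_dX/(2C_0\sqrt N)$, and use bursts of the vectors $s_q\mathbf e_j/(2\sqrt B)$. The first part of the stream has norm at most $s_d/2$. The second has rank $q$ and norm $s_q/2$, and the whole stream has rank at most $d$. Hence $\sigma_j\le s_j$ for all $j$. Equation \eqref{eq:ab} holds with $\alpha=0$ and $\beta=s_ds_q/(4C_0\sqrt{NB})$. If $\delta\le s_ds_q/(40C_0)$, decoding makes at most $N/100$ mistakes, and we reach the same contradiction.
\end{proof}

Part (a) matches Theorem~\ref{thm:table}(b). Part (b) matches Theorem~\ref{thm:table}(a) for polynomial decay. Indeed, if $s_j=j^{-\gamma}$, then $(s_1\cdots s_j)^{1/j}\le e^\gamma s_j$. For $r\le\ell$, the optimal error over this class of streams is therefore $\Theta(s_{\ell+1}s_{r+1})$, with constants depending only on $\gamma$.

\subsection{General Algorithms}

A single burst no longer forces many revisits. We therefore run several different endings of the stream from the same memory state, and combine what they reveal.

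\begin{theorem}\label{thm:codedlb}
Let $\eps\le1/80$, $n\ge1/\eps$ and $r\ge0$. Consider a randomized algorithm for the Gaussian kernel in dimension at least $1/\eps^2$ that has $bn$ bits of memory and makes at most $rn$ revisits. Suppose that, on every stream, its final memory determines a matrix $\tilde G$ with $\|G-\tilde G\|\le\eps n$ with probability at least $2/3$. Then
\[
b=\Omega\Big(\min\Big\{\frac1{\eps^2},\ \frac{1+1/\sqrt r}{\eps}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Put $\Lambda=(80\eps)^{-2}\ge1$, and first suppose $r\le1/200$. Let
\[
J=\big\lfloor\min\{\Lambda,1/(200r)\}\big\rfloor,\qquad q=\big\lfloor\sqrt{\Lambda/J}\big\rfloor,\qquad d=qJ .
\]
Then $qd\le\Lambda$, so Lemma~\ref{lem:decode} applies with $\delta=\eps n$. Also $d\ge\sqrt{\Lambda J}/2$, so it suffices to prove $b\ge d/6$.

Use only $d$ coordinates, split into $J$ groups of size $q$. Each group defines an \emph{ending} of the stream, with one burst for each of its coordinates. Take $X$ uniformly at random, and run all $J$ endings from the state at time $N$. The expected fraction of endings that succeed is at least $2/3$, so with probability at least $1/3$ at least half of them succeed. Fix the algorithm's randomness so that this happens for at least a third of all matrices $X$.

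Each such $X$ can be recovered from the following description.
\begin{enumerate}
\item The memory at time $N$. This takes $bn$ bits.
\item The rows of $X$ requested by the $J$ endings, in the order requested. There are at most $Jrn\le N/100$ requests, so this takes at most $0.01\,dN$ bits.
\item The set of endings that succeed. This takes $J$ bits.
\item The positions of the decoding mistakes in each column of a successful ending. Each column has at most $N/100$ mistakes, and the binary entropy of $0.01$ is below $0.081$. So there are at most $2^{0.081\,dN}$ possibilities.
\item The remaining columns in full. This takes at most $dN/2$ bits.
\end{enumerate}
Items 1 and 2 suffice to simulate every ending. The indices of the requested rows need not be recorded, because the simulation produces them. Items 3 to 5 then turn the outputs into $X$. Comparing the number of descriptions with the number of matrices gives
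\[
dN-\log_23\le bn+J+0.591\,dN .
\]
Since $J\le d$ and $N\ge40$, we get $bn\ge dN/3$, and so $b\ge d/6$.

If $r>1/200$, take $J=1$ and $d=q=\lfloor\sqrt\Lambda\rfloor$, and replace items 1 and 2 by the final memory. The same count gives $b\ge d/6=\Omega(1/\eps)$, however many revisits are made.
\end{proof}

\paragraph{Summary.}
For a table with up to $1/\eps$ revisits per point, the optimal trade-off is $\ell\,(r+1)=\Theta(1/\eps^2)$. So the second pass of SKPCA cannot be dropped without returning to the dimension of random features. For general memory on long streams, and $\eps^2\le r\le1$, the optimal trade-off is $b^2r=\Theta(1/\eps^2)$. So any fixed fraction of that pass is as good as all of it, up to a constant factor in memory. We do not know whether coding gives this gain when $n$ is only polynomial in $1/\eps$.

\end{document}
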